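\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,a4wide}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\G}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Rc}{\mathcal R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Sensing tensors of low multilinear rank]
{Exact asymptotics for sensing tensors of low multilinear rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For sparse vectors and low rank matrices, the number of Gaussian measurements
required by convex recovery is known exactly. We obtain the corresponding results
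for nuclear norm minimization over $n\times\cdots\times n$ tensors of order $D\ge3$,
when the unknown has multilinear rank $(k,\ldots,k)$ and a random core. For
$1\ll k\ll n$, exact recovery has a sharp threshold at $(D+1)k^{D-1}n$
measurements. For $k$ proportional to $n$, the reconstruction error at every
sampling rate is given by a convex program of fixed dimension, built from the
ground state energy of a spherical spin glass. Both results come from a property
that matrices do not have: a Gaussian tensor $\G$ satisfies
$\|\G\|\,\|\G\|_*\sim\|\G\|_F^2$, and every subgradient of the nuclear norm at $\G$
is close to $\G/\|\G\|$.
\end{abstract}

\maketitle

\section{Introduction}

Multiway arrays arise as higher order moments in statistics and as raw data in
imaging. They are often stored in Tucker form, as a small core together with one
subspace for each mode; see the survey \cite{KB}. Such a tensor has few parameters,
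and one may hope to reconstruct it from a few scalar products with Gaussian filters.

Chr\'etien and Wei \cite{CW} studied the estimator that minimizes the tensor nuclear
norm among all tensors consistent with the observations. They bounded its error by
means of the Gaussian mean width. For vectors and matrices much more is known.
Recovery switches abruptly from failure to success, and the location of the switch
has been computed \cite{DT,DGM,ALMT}. These computations start from a formula for the
subdifferential of the norm. No such formula is available for tensors, whose nuclear
norm is NP-hard to evaluate \cite{FL}.

The purpose of this paper is to determine the behaviour of the estimator of \cite{CW}
on typical tensors of low multilinear rank. We first locate the threshold for exact
recovery when the rank is small compared with the dimension (Theorem \ref{main1}).
We then compute the error when the two are proportional (Theorem \ref{main2}). The
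proofs depend on an asymptotic description of the nuclear norm and of its
subgradients at a Gaussian tensor, which is given in Section \ref{gauss}.

\section{Basic facts about tensors}

\subsection{Notation and multilinear rank}
The order $D\ge3$ is fixed. A tensor of side $n$ is an element of
$\R^{n\times\cdots\times n}$, a space of dimension $N=n^D$ with scalar product
$\ip\cdot\cdot$ and Frobenius norm $\|\cdot\|_F$. The matricization $\Y_{(d)}$ has its
rows indexed by mode $d$ and its columns by the other modes. The list of the ranks of
these matrices is the multilinear rank. It is at most $(k,\ldots,k)$ exactly when
\begin{equation}\label{tucker}
\Y=\Cc\times_1U^{(1)}\cdots\times_DU^{(D)},
\end{equation}
where the core $\Cc$ has side $k$, each $U^{(d)}\in\R^{n\times k}$ has orthonormal
columns, and $\times_d$ applies a matrix along mode $d$.

\subsection{Tensor norms}
Let $\Sigma=(S^{n-1})^D$. We use the same letter for $x=(x_1,\ldots,x_D)\in\Sigma$ and
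for $x_1\otimes\cdots\otimes x_D$. The spectral and nuclear norms are
\[
\|\Y\|=\max_{x\in\Sigma}\ip\Y x,\qquad \|\Y\|_*=\max_{\|\Z\|\le1}\ip\Y\Z,
\]
and likewise for unequal sides. The maximizers $\Z$ form the subdifferential
$\partial\|\Y\|_*$. Both norms are unchanged by orthogonal changes of basis in each
mode and by padding with zeros. Neither increases under restriction to a block.

Splitting a tensor into its mode-$1$ fibers shows that, for $\Y$ of side $n$ and
$\Z\in\R^{n'\times n\times\cdots\times n}$,
\begin{equation}\label{fibers}
\|\Y\|_*\le n^{(D-1)/2}\|\Y\|_F,\qquad
\|\Z\|_F^2\le n^{D-1}\|\Z\|^2,\qquad
\|\Z_{(1)}\|_\op^2\le n^{D-2}\|\Z\|^2 .
\end{equation}
The third inequality is the second one at order $D-1$, applied after contracting
mode $1$ with a unit vector.

\subsection{Gaussian tensors}
A Gaussian tensor has independent $\mathcal N(0,1)$ entries. The abbreviation w.h.p.\
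means with probability tending to one. The letters $C,c$ denote positive constants
that may depend on fixed parameters, but not on the dimensions.

For $\G$ Gaussian of side $n$, the bound $\E\|\G\|\le D\sqrt n$ is proved in
\cite{CW}. By Dartois and McKenna \cite[Theorem 1.1, Lemma 2.7]{DM} and Bates and Sohn
\cite[Corollary 2.11]{BS}, there is a constant $\gamma=\gamma_D>2$ such that
\begin{equation}\label{gamma}
\|\G\|/\sqrt n\longrightarrow\gamma\quad\text{in probability}.
\end{equation}
For example $\gamma_3\approx2.87$. By Gaussian concentration, the convergence also
holds in mean.

\section{Tensor recovery from Gaussian measurements by convex optimization}

\subsection{Previous work}
We observe $y_i=\ip{\G_i}{\X^\sharp}$, $i=1,\ldots,m$, where the $\G_i$ are Gaussian
tensors, independent of each other and of $\X^\sharp$. The estimator $\hat\X$ is any
solution of
\begin{equation}\label{prog}
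\min_\X\|\X\|_*\quad\text{s.t.}\quad\ip{\G_i}\X=y_i,\quad i=1,\ldots,m.
\end{equation}
The argument of \cite{CW} gives
$\E\|\hat\X-\X^\sharp\|_F\le C\sqrt{n/m}\,\|\X^\sharp\|_*$. (The statement there has
$m$ in the denominator, while its proof yields $\sqrt m$.) Later analyses replace the
subdifferential by an explicit subset of it \cite{CW2,YZ,RYC,GJL}. In particular,
Raskutti, Yuan and Chen \cite{RYC} obtain a squared error of order $k^2n/m$ in noisy
regression with $D=3$. These methods lose constant factors and do not show where
\eqref{prog} fails. For the sum of the nuclear norms of the matricizations, Mu, Huang,
Wright and Goldfarb \cite{MHWG} proved that order $kn^{D-1}$ measurements are needed.

For matrices of rank $k$, the whole transition curve is known \cite{DGM,ALMT}. When
$k/n$ is small it matches the bound $6kn$ of \cite{CRPW}. For Gaussian tensors, the
order of magnitude of the nuclear norm is classical \cite{AS}. We know of no published
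counterpart of \eqref{gamma} for it.

We use the Gaussian min-max theorem of Gordon \cite{Go} and its converse for convex
problems, due to Stojnic \cite{St} and to Thrampoulidis, Oymak and Hassibi \cite{TOH}.
Let $\mathbf K$ be the kernel of the measurement map. Let $\G$ be a further Gaussian
tensor, let $h\in\R^m$ be an independent standard Gaussian vector, and set
\[
\mathbf C=\{\Hc:\ip\G\Hc\ge\|h\|_2\|\Hc\|_F\}.
\]

\begin{lemm}[\cite{TOH}]\label{cgmt}
For every compact set $S$ of tensors,
$\Pb(S\cap\mathbf K\ne\emptyset)\le2\Pb(S\cap\mathbf C\ne\emptyset)$. If $S$ is also
convex, then $\Pb(S\cap\mathbf K=\emptyset)\le2\Pb(S\cap\mathbf C=\emptyset)$.
\end{lemm}

This is the comparison in \cite{TOH} of $\min_{\Hc\in S}\|(\ip{\G_i}\Hc)_i\|_2$ with
$\min_{\Hc\in S}(\|h\|_2\|\Hc\|_F-\ip\G\Hc)_+$, at a level decreasing to zero. We
always apply it conditionally on $\X^\sharp$.

\subsection{Exact recovery by nuclear norm minimization}

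\begin{theo}\label{main1}
Assume that $k\to\infty$ and $k/n\to0$. Let $\X^\sharp$ be of the form \eqref{tucker}
with a Gaussian core, and fix $\varepsilon>0$.
\begin{enumerate}
\item If $m\ge(D+1+\varepsilon)k^{D-1}n$, then w.h.p.\ $\X^\sharp$ is the unique
solution of \eqref{prog}.
\item If $m\le(D+1-\varepsilon)k^{D-1}n$, then w.h.p.\ $\X^\sharp$ is not a solution
of \eqref{prog}.
\end{enumerate}
\end{theo}

By homogeneity, this is the threshold for all but a vanishing fraction of the cores on
the unit sphere. The constant $\gamma$ enters the proof twice, through the core and
through the filters, and it cancels. The formula is false for $D=2$.

\begin{proof}
We may assume that the core occupies the first $k$ coordinates of each mode. Put
$P=k^{D-1}$, and let $\Delta$ be the distance from $\G$ to the cone
$\R_+\partial\|\X^\sharp\|_*$.

\emph{Step 1: reduction to $\Delta$.}
The polar $\mathbf D$ of this cone is the closed cone generated by the tensors $\Hc$
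with $\|\X^\sharp+\Hc\|_*<\|\X^\sharp\|_*$. Moreover
$\Delta=\max\{\ip\G\Hc:\Hc\in\mathbf D,\ \|\Hc\|_F\le1\}$. Apply the first part of
Lemma \ref{cgmt} to the set of unit vectors of $\mathbf D$. Apply the second part to
$\{\Hc:\|\X^\sharp+\Hc\|_*\le\|\X^\sharp\|_*-\eta\}$, and let $\eta\downarrow0$. We get
\begin{align*}
\Pb(\X^\sharp\text{ is not the unique solution})&\le2\Pb(\Delta\ge\|h\|_2),\\
\Pb(\X^\sharp\text{ is a solution})&\le2\Pb(\Delta\le\|h\|_2).
\end{align*}
It is therefore enough to prove that $\Delta^2/(nP)\to D+1$ in probability.

\emph{Step 2: the subgradients.}
Let $\Pi$ be the projection onto the entries having at most one index larger than $k$.
Its rank is $k^D+D(n-k)P=(D+o(1))nP$. Take $\Z\in\partial\|\X^\sharp\|_*$ and restrict
all its modes but one to the first $k$ coordinates. Theorem \ref{rigid}(b), with $k$
in place of $n$, applies to each of these $D$ restrictions. Hence w.h.p., for all
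$\Z\in\partial\|\X^\sharp\|_*$,
\[
\Big\|\Pi\Z-\frac{\X^\sharp}{\|\X^\sharp\|}\Big\|_F^2=o(P),
\qquad\text{while}\qquad
\frac{\|\X^\sharp\|_F^2}{\|\X^\sharp\|^2}=(1+o(1))\frac P{\gamma^2}
\]
by \eqref{gamma}. Since $\G$ is independent of $\X^\sharp$, the angle between $\Pi\G$
and $\X^\sharp$ tends to $\pi/2$. So w.h.p., uniformly in $t\ge0$ and in
$\Z\in\partial\|\X^\sharp\|_*$,
\begin{equation}\label{tangent}
\|\Pi(\G-t\Z)\|_F^2=(1+o(1))\,(Dn+t^2/\gamma^2)P.
\end{equation}

\emph{Step 3: lower bound.}
Fix $\eta\in(0,1)$. If $t\ge(1-\eta)\gamma\sqrt n$, then \eqref{tangent} gives
$\|\G-t\Z\|_F^2\ge(D+(1-\eta)^2-o(1))nP$. For smaller $t$, Theorem \ref{rigid}(a) gives
\[
\|\G-t\Z\|_F\ge\frac{\|\G\|_F^2-t\|\G\|_*}{\|\G\|_F}\ge(\eta-o(1))\sqrt N,
\]
and $N/(nP)\to\infty$. Letting $\eta\to0$, we obtain $\Delta^2\ge(D+1-o(1))nP$ w.h.p.

\emph{Step 4: upper bound.}
Choose $\Z_0\in\partial\|\X^\sharp\|_*$ supported on the core, and set
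\[
t=(1+\eta)\gamma\sqrt n,\qquad \Z=\Z_0+t^{-1}(\G-\Pi\G).
\]
We claim that $\|\Z\|\le1$ w.h.p. If so, $\Z$ is a subgradient and
$\G-t\Z=\Pi(\G-t\Z)$. Then \eqref{tangent} gives
$\Delta^2\le(D+(1+\eta)^2+o(1))nP$, which finishes the proof.

For $u\in(S^{k-1})^D$, let $J_d:\R^{n-k+1}\to\R^n$ be the isometry that sends $e_1$ to
$(u_d,0)$ and the other basis vectors to $e_{k+1},\ldots,e_n$. Then
$\G_u=\G\times_1J_1^t\cdots\times_DJ_D^t$ is Gaussian of side $n-k+1$. Let $\Ec$ and
$\Lambda$ be the tensor and the seminorm defined in Section \ref{well}. By
\eqref{lip}, Lemma \ref{lemwell} and Gaussian concentration,
\[
\Pb\big(\Lambda(\G_u)>(1+\eta/2)\gamma\sqrt n\big)\le e^{-cn}.
\]
Also $|\Lambda(\G_u)-\Lambda(\G_{u'})|\le C\|\G\|\max_d\|u_d-u_d'\|_2$. A union bound
over a net of cardinality $e^{O(k)}=e^{o(n)}$ shows that $\sup_u\Lambda(\G_u)\le t$
w.h.p. Every $x\in\Sigma$ can be written $x_d=J_dx'_d$, for some $u$ and some unit
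vectors $x'_d$. Therefore
\[
\ip\Z x\le|\ip\Ec{x'}|+t^{-1}\Lambda(\G_u)\big(1-|\ip\Ec{x'}|\big)\le1.\qedhere
\]
\end{proof}

Step 4 used the randomness of the core only to evaluate $\|\Z_0\|_F$. By
\eqref{fibers}, it also shows that $(D+\gamma^2+\varepsilon)k^{D-1}n$ measurements
suffice for any given core.

\subsection{The error at proportional rank}\label{prop}
We treat a larger class of signals, which includes approximately low rank and block
diagonal tensors. In each mode, divide $\{1,\ldots,n\}$ into a fixed number of
intervals, each of length at least $cn$. This divides a tensor into blocks
$b\in\mathfrak B$. Let $w_b$ be the fraction of the entries that lie in $b$.

For $s\in\R^{\mathfrak B}$, write $s\circ\Y$ for the tensor obtained by multiplying
block $b$ of $\Y$ by $s_b$. Put $\ip sr_w=\sum_bw_bs_br_b$ and
\[
\nu_n(s)=n^{-1/2}\,\E\|s\circ\G\|,\qquad
\nu_n^*(r)=\max\{\ip sr_w:\nu_n(s)\le1\}.
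\]
Thus $\nu_n$ is the ground state energy of a multi-species spherical spin glass. It is
a norm, equivalent to $\max_b|s_b|$ uniformly in $n$. Both $\nu_n$ and $\nu_n^*$ are
invariant under sign changes. Hence they are nondecreasing in the absolute value of
each coordinate.

For $u,v\in\R^{\mathfrak B}$, let $r(u,v)_b=(u_b^2+v_b^2)^{1/2}$ and
$|(u,v)|_w^2=\ip uu_w+\ip vv_w$.

\begin{theo}\label{main2}
Let $\X^\sharp=a\circ\G'$, where $a\in\R^{\mathfrak B}$ is fixed and nonzero and $\G'$
is Gaussian. Assume that $m/N\to\delta\in(0,1)$. For large $n$, the convex program
\begin{equation}\label{scalar}
\min_{u,v\in\R^{\mathfrak B}}\nu_n^*(r(u,v))\quad\text{s.t.}\quad
\ip{\mathbf 1}v_w\ge\sqrt{m/N}\;|(u-a,v)|_w
\end{equation}
has a unique solution $(u_n,v_n)$. W.h.p., every solution of \eqref{prog} satisfies
\[
N^{-1/2}\|\hat\X-\X^\sharp\|_F=|(u_n-a,v_n)|_w+o(1).
\]
\end{theo}

\begin{proof}
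It suffices to argue along subsequences on which $w$ converges and $\nu_n$ converges
to a norm $\nu$. With the limiting data, put $f=\nu^*(r(u,v))$ and
$\psi=\ip{\mathbf 1}v_w-\sqrt\delta\,|(u-a,v)|_w$. Let $V$ be the minimum of the norm
$f$ on $\{\psi\ge0\}$. It is positive, because the origin is infeasible.

\emph{Step 1: uniqueness.}
The following argument applies equally to \eqref{scalar}. Every minimizer has
$\psi=0$, since otherwise it could be shrunk. The set of minimizers is convex. By the
equality case of the triangle inequality, it lies on one ray $(a,0)+\tau H$,
$\tau\ge0$.

Suppose that it contains a segment $0<\tau_1\le\tau\le\tau_2$ of positive length.
Choose $s\ge0$ with $\nu(s)=1$ and $\ip sr_w=V$ at the midpoint. Along the segment,
$\ip sr_w$ is convex and at most $V$, so it is constant. If $s_ba_b=0$ for all $b$, it
would be proportional to $\tau$. Hence $s_ba_b\ne0$ for some $b$.

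For this $b$, the function $r_b$ must be affine on the segment, which forces $v_b=0$.
Take a point of the segment with $u_b\ne0$, and replace $v_b$ by a small $\eta>0$.
This changes $f$ by $O(\eta^2)$ and raises $\psi$ by $w_b\eta+O(\eta^2)$. Multiplying
$(u,v)$ by $1-c\eta$, with $c$ small, now gives a feasible point with $f<V$. This is a
contradiction.

Let $(u_*,v_*)$ be the minimizer and put $e_*=|(u_*-a,v_*)|_w$. The points
$(u_*,v_*+\eta\mathbf 1)$, $\eta>0$, are strictly feasible. By compactness and
uniqueness, it follows that $(u_n,v_n)\to(u_*,v_*)$.

\emph{Step 2: the optimal value.}
For $\varepsilon>0$, let
$S=\{\Hc:\|\X^\sharp+\Hc\|_*\le(V+\varepsilon)N/\sqrt n\}$. Choose $(u,v)$ with
$\psi>0$ and $f<V+\varepsilon$, and set $\Hc=(u-a)\circ\G'+v\circ\G$. By the law of
large numbers, $\Hc\in\mathbf C$ w.h.p. The tensor $\X^\sharp+\Hc$ has the law of
$r(u,v)\circ\G$, so $\Hc\in S$ w.h.p.\ by Theorem \ref{dual}. By Lemma \ref{cgmt},
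w.h.p.\ $S$ meets $\mathbf K$, and therefore $\hat\X-\X^\sharp\in S$.

\emph{Step 3: the error.}
Let $\Hc\in S\cap\mathbf C$. Write
\[
\X^\sharp+\Hc=u\circ\G'+v\circ\G+\Rc,
\]
where each block of $\Rc$ is orthogonal to the same block of $\G'$ and of $\G$. The
Gram matrix of these two blocks is $N(w_bI_2+o(1))$ w.h.p. By concentration on a finite
net, we also have w.h.p.
\[
\|s'\circ\G'+s\circ\G\|=\sqrt n\,\big(\nu(r(s',s))+o(1)\big),
\]
uniformly over bounded $s',s$. Testing $\X^\sharp+\Hc$ against these tensors shows
that $f(u,v)\le V+\varepsilon+o(1)$. In particular $(u,v)$ is bounded.

Put $z=N^{-1/2}\|\Rc\|_F$ and $e=(|(u-a,v)|_w^2+z^2)^{1/2}$. Then
$N^{-1/2}\|\Hc\|_F=e+o(1)$, and $\Hc\in\mathbf C$ gives
$\ip{\mathbf 1}v_w\ge\sqrt\delta\,e-o(1)$. As $n\to\infty$ and $\varepsilon\to0$, any
limit point of $(u,v)$ is feasible and optimal, so it equals $(u_*,v_*)$. As
$\psi(u_*,v_*)=0$, also $z\to0$.

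Thus, given $\eta>0$, we can choose $\varepsilon$ so that the compact set
$\{\Hc\in S:|N^{-1/2}\|\Hc\|_F-e_*|\ge\eta\}$ misses $\mathbf C$ w.h.p. By Lemma
\ref{cgmt}, it misses $\mathbf K$ w.h.p. Together with Step 2, this proves the theorem.
\end{proof}

For the model \eqref{tucker}, split each mode at $k$. A block is then labelled by the
set $b\subset\{1,\ldots,D\}$ of modes in which the index exceeds $k$. We obtain the
tensor analogue of the Donoho--Tanner curve.

\begin{coro}
Let $\X^\sharp$ be of the form \eqref{tucker} with a Gaussian core. Let
$k/n\to\kappa\in(0,1)$ and $m/N\to\delta\in(0,1)$. Along any subsequence on which
$\nu_n\to\nu$, put
\[
\delta_*=\min\Big\{\kappa^D(1+s_\emptyset^2)
+\sum_{b\ne\emptyset}\kappa^{D-|b|}(1-\kappa)^{|b|}(1-s_b)^2\ :\
s\ge0,\ \nu(s)\le\gamma\sqrt\kappa\,s_\emptyset\Big\}.
\]
Then $\|\hat\X-\X^\sharp\|_F/\|\X^\sharp\|_F$ converges in probability, to zero if
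$\delta\ge\delta_*$ and to a positive constant otherwise.
\end{coro}

\begin{proof}
Here $a$ is the indicator of the block $\emptyset$, and $\nu(a)=\gamma\sqrt\kappa$. The
set $\{\psi\ge0\}$ is a circular cone with apex $(a,0)$, unit axis $(0,\mathbf 1)$ and
half-angle $\arccos\sqrt\delta$. The apex is optimal exactly when some subgradient of
$f$ at $(a,0)$ lies in the dual cone. Equivalently, the squared distance from
$(0,\mathbf 1)$ to $\R_+\partial f(a,0)$ is at most $\delta$.

The cone $\R_+\partial f(a,0)$ consists of the families $z_b\in\R^2$ whose lengths
$s_b$ satisfy $\nu(s)\le\gamma\sqrt\kappa\,s_\emptyset$, with
$z_\emptyset=(s_\emptyset,0)$. For $b\neq\emptyset$ the best choice is $z_b=(0,s_b)$.
So the squared distance is $\delta_*$.
\end{proof}

At proportional rank we prove that the error vanishes above $\delta_*$, but not that
recovery is exact. Nor do we evaluate $\nu_n$ in closed form or prove that it
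converges. Theorem \ref{main2} does not need this convergence.

\section{Results on Gaussian tensors}\label{gauss}

The three results below are proved in the same way. We average over the near
maximizers of $\ip\G x$, and we show by symmetry that the average has small Hermite
components of high degree.

Several ingredients come from earlier work. Hermite expansions of free energies are
central to Chatterjee's study of superconcentration \cite{Ch}. Lemma \ref{cum}
resembles the low degree computations for tensor PCA \cite{KWB}. Extracting the linear
part of a norming map is the idea behind $K$-convexity \cite{Pi}. In Section
\ref{well}, the use of concentration uniformly over all centres follows Subag
\cite{Su}.

\subsection{Gibbs averages}
Let $dx$ be the uniform probability on $\Sigma$. For $\beta>0$, set
\[
F(\Y)=\frac1\beta\log\int e^{\beta\ip\Y x}dx,\qquad
\mu_\Y(dx)=e^{\beta\ip\Y x-\beta F(\Y)}dx.
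\]
The function $F$ is convex and $1$-Lipschitz for the spectral norm. Given
$\varepsilon\in(0,1)$, we choose $\beta=L\sqrt n$ with $L=L(\varepsilon)$ so large that
\begin{equation}\label{soft}
(1-\varepsilon)\|\Y\|-\varepsilon\sqrt n\le F(\Y)\le\int\ip\Y x\,d\mu_\Y\le\|\Y\|.
\end{equation}
For the first inequality, restrict each $x_d$ to a cap of radius $\varepsilon/D$ around
a maximizer. Such a cap has measure at least $(\varepsilon/3D)^n$. The second
inequality says that relative entropy is nonnegative.

For a bounded map $V$ on $\Sigma$, the $j$-th derivative of $\Y\mapsto\int V\,d\mu_\Y$
is $\beta^j$ times the joint cumulant tensor $\operatorname{cum}_{\mu_\Y}(V,x,\ldots,x)$,
with $j$ copies of $x$.

Let $\Phi$ be a vector valued function of a Gaussian tensor, with bounded derivatives.
Its Hermite expansion $\Phi=\sum_j\Phi^{(j)}$ satisfies
$\E\|\Phi^{(j)}\|_F^2=\|\E\nabla^j\Phi\|_F^2/j!$. We write
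\[
\Phi_t(\G)=\E\big[\Phi(e^{-t}\G+\sqrt{1-e^{-2t}}\,\G'')\mid\G\big]
=\sum_je^{-tj}\Phi^{(j)}(\G),
\]
where $\G''$ is an independent copy of $\G$.

Now let $\Gamma=O(p_1)\times\cdots\times O(p_l)$, with all $p_i\ge p$. This group acts
on any direct sum of tensor products of the spaces $\R^{p_i}$, repetitions allowed. We
consider direct sums with at most $B$ summands. Call an element \emph{$q$-simple} if its
component in each summand is a tensor product of at least $q$ vectors of length at most
one.

\begin{lemm}\label{cum}
Let $\Gamma$ act on $\Sigma$, and let $\mu$ be a random probability measure on $\Sigma$
with $\Gamma$-invariant law. Let $V_1,\ldots,V_j$ be equivariant maps on $\Sigma$, where
$V_i$ has $q_i$-simple values and $q=\sum_iq_i\ge2$. Then
\[
\|\E\operatorname{cum}_\mu(V_1,\ldots,V_j)\|_F^2\le j^{2j}B^j(q/p)^{q/2}.
\]
\end{lemm}

\begin{proof}
Call the expectation $A$. The moment-cumulant formula writes $A$ as an integral of
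tensors $T=V_1(x^1)\otimes\cdots\otimes V_j(x^j)$ against a signed measure. Its total
variation is at most $\sum_\pi(|\pi|-1)!\le j^j$, where $\pi$ runs over the partitions
of $\{1,\ldots,j\}$. Since $A$ is invariant,
\[
\|A\|_F^2=\int_\Gamma\ip A{gA}\,dg\le j^{2j}\sup_{T,T'}\int_\Gamma|\ip T{gT'}|\,dg.
\]
Now $\ip T{gT'}$ is a sum of at most $B^j$ products, each with at least $q$ factors of
the form $\ip y{g_iy'}$. Every factor is bounded by one and has $L^q$ norm at most
$\sqrt{q/p}$. H\"older's inequality completes the proof.
\end{proof}

\subsection{The subgradients of the nuclear norm at a Gaussian tensor}
The next inequality improves the second bound in \eqref{fibers} in the direction of
$\G$. It is asymptotically an equality at $\Z=\G$.

\begin{theo}\label{rigid}
Let $\G$ be Gaussian of side $n$. W.h.p., uniformly over all $n'\ge n$ and all
$\Z\in\R^{n'\times n\times\cdots\times n}$,
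\begin{equation}\label{key}
\|\Z\|_F^2+(\gamma^2-1)\frac{\ip\Z\G^2}{\|\G\|_F^2}\le(1+o(1))\,n^{D-1}\|\Z\|^2,
\end{equation}
where $\G$ is padded with zeros. Consequently, w.h.p.:
\begin{enumerate}
\item[(a)] $\|\G\|_*=(1+o(1))\,N/(\gamma\sqrt n)$;
\item[(b)] every such $\Z$ with $\|\Z\|\le1$ and $\ip\Z\G=\|\G\|_*$ satisfies
$\big\|\Z-\G/\|\G\|\big\|_F^2=o(n^{D-1})$.
\end{enumerate}
\end{theo}

\begin{proof}
Put $P=n^{D-1}$. Fix a small $\varepsilon>0$, choose $\beta$ as in \eqref{soft}, and
take $t=\varepsilon$. With $\xi=x_2\otimes\cdots\otimes x_D\in\R^P$, define
\[
\Mc(\G)=\int x\,d\mu_\G,\qquad\rho(\G)=\int\xi\otimes\xi\,d\mu_\G .
\]
We regard $\rho$ as a $P\times P$ matrix. Both $\Mc_t$ and $\rho_t$ are averages over
the same probability measure on $\Sigma$. Let $\|\Z\|\le1$, and let $S$ be the Gram
matrix of the columns of $\Z_{(1)}$. Since $|\ip\Z x|\le\|\Z_{(1)}\xi\|_2\le1$,
\begin{equation}\label{sandwich}
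\ip\Z{\Mc_t}^2\le\ip S{\rho_t}\le1.
\end{equation}
By \eqref{fibers}, $\operatorname{tr}S\le P$ and $\|S\|_F\le P/\sqrt n$. We shall
compute $\rho_t$ to the corresponding accuracy.

\emph{Step 1: the degrees other than two.}
Let $\Gamma=O(n)^D$. By invariance, $\rho^{(0)}=I/P$. Since $\rho$ is even,
$\rho^{(1)}=0$. Lemma \ref{cum}, with $q=2(D-1)+jD$, gives
\begin{equation}\label{rhoj}
\|\E\nabla^j\rho\|_F^2\le P^{-1}\big(Cj^Cn^{1-D/2}\big)^j,\qquad j\ge1.
\end{equation}
For $j=2$ this is $O(n/P^2)$. Because $D\ge3$, the sum of these bounds over
$3\le j\le\log^2n$ is $o(n/P^2)$. As $\|\rho\|_F\le1$, the remaining degrees contribute
at most $e^{-2t\log^2n}$ to $\E\|\rho_t\|_F^2$. Hence
\[
\E\|\rho_t-I/P-e^{-2t}\rho^{(2)}\|_F^2=o(n/P^2).
\]

\emph{Step 2: degree two.}
The invariant tensor $\E\nabla^2\rho$ has two indices in mode $1$ and four in each of
the other modes. The invariants of $O(n)$ in $(\R^n)^{\otimes4}$ are spanned by the
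three pairings of the indices. So $\E\nabla^2\rho$ is a combination of $3^{D-1}$
products of pairings. Each product has norm $\sqrt n\,P$, and the cosine of the angle
between two distinct products is at most $1/n$. By \eqref{rhoj}, all the coefficients
are $O(P^{-2})$.

It follows that $\rho^{(2)}=P^{-2}\sum_\pi c_\pi(Q_\pi-\E Q_\pi)$, with bounded
deterministic $c_\pi$. Here $\pi=(I_0,I_1,I_2)$ runs over the ordered partitions of
$\{2,\ldots,D\}$ into three possibly empty sets. Grouping the indices accordingly,
\[
(Q_\pi)_{(l,a,b),(l',a',b')}
=\mathbf 1_{l=l'}\sum_{i,l''}\G_{i,l'',a,b'}\,\G_{i,l'',a',b}.
\]
If $I_1$ or $I_2$ is the whole set, then $Q_\pi$ is the Gram matrix $W$ of the columns
of $\G_{(1)}$, and $\E W=nI$. In all other cases we claim that
$\E\|Q_\pi-\E Q_\pi\|_\op=o(P)$. The identity factor indexed by $l$ can be ignored.

Suppose that $I_1$ or $I_2$ is empty, so that $I_0\ne\emptyset$. Then $Q_\pi$ is the
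Gram matrix of the columns of an $n^{1+|I_0|}\times n^{D-1-|I_0|}$ Gaussian matrix. Its
expected deviation is $O(n^{D/2}+n^{D-2})=o(P)$.

Suppose that $I_1$ and $I_2$ are nonempty. Then $Q_\pi$ is a sum of $n^{1+|I_0|}$
independent symmetric operators $Y\mapsto MY^{\mathsf T}M$, where $M$ is a Gaussian
matrix of size $n^{|I_1|}\times n^{|I_2|}$. Each has norm at most $\|M\|_\op^2$, and
$\E\|M\|_\op^4\le Cn^{2(D-2-|I_0|)}$. Symmetrization and the matrix Khintchine
inequality \cite[Theorem 4.1.1]{Tr} bound the expected deviation by
\[
C\big(n^{1+|I_0|}\,\E\|M\|_\op^4\,\log n\big)^{1/2}
=O\big(n^{D-3/2}\sqrt{\log n}\big)=o(P).
\]
This proves the claim.

\emph{Step 3: the remaining coefficient.}
Combine Steps 1 and 2 with the bounds on $\|S\|_F$ and $\operatorname{tr}S$. There is
a bounded deterministic sequence $c_n$ such that w.h.p., uniformly over $\|\Z\|\le1$,
\begin{equation}\label{form}
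\ip S{\rho_t}=\|\Z\|_F^2/P+c_n\ip SW/P^2+o(1).
\end{equation}
To estimate $c_n$, take $\Z=\G/\|\G\|$. The $n$ nonzero eigenvalues of $W$ are
$(1+o(1))P$ w.h.p. So the right side of \eqref{form} is $(1+c_n)/\gamma^2+o(1)$.

On the other hand, $\ip\G{\Mc_t}\le\|\G\|$, and \eqref{soft} gives
\[
\E\ip\G{\Mc_t}=e^{-t}\,\E\ip\G\Mc\ge(1-3\varepsilon)\E\|\G\|.
\]
By Markov's inequality, $\ip\Z{\Mc_t}\ge1-6\varepsilon$ with probability at least
$1/2-o(1)$. With \eqref{sandwich}, this yields
$c_n\ge(1-6\varepsilon)^2\gamma^2-1-o(1)$, which is positive.

For a general $\Z$, the Cauchy--Schwarz inequality on the diagonal gives
\[
\ip SW=\|\Z_{(1)}\G_{(1)}^{\mathsf T}\|_F^2\ge\ip\Z\G^2/n.
\]
Insert this in \eqref{form}, and use $\ip S{\rho_t}\le1$ and $\|\G\|_F^2=(1+o(1))nP$.
Letting $\varepsilon\to0$ proves \eqref{key}.

Finally, let $\Z$ be as in (b). Write $\Z=\lambda\G/\|\G\|_F+\Rc$ with $\Rc\perp\G$.
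Then
\[
\lambda=\|\G\|_*/\|\G\|_F\ge\|\G\|_F/\|\G\|=(1+o(1))\sqrt P/\gamma,
\]
while \eqref{key} reads $\gamma^2\lambda^2+\|\Rc\|_F^2\le(1+o(1))P$. Both (a) and (b)
follow.
\end{proof}

\subsection{The nuclear norm of a Gaussian tensor with a variance profile}
We use the notation of Section \ref{prop}.

\begin{theo}\label{dual}
For each fixed $r\in\R^{\mathfrak B}$, w.h.p.\
$\|r\circ\G\|_*=(\nu_n^*(r)+o(1))\,N/\sqrt n$.
\end{theo}

\begin{proof}
Define the norm $\chi_n(r)=\sqrt n\,N^{-1}\E\|r\circ\G\|_*$. By \eqref{fibers} and
Gaussian concentration, it is enough to show that $\chi_n-\nu_n^*\to0$. We have
$\ip{s\circ\G}{r\circ\G}\le\|s\circ\G\|\,\|r\circ\G\|_*$, and all three quantities
concentrate. This gives $\chi_n\ge\nu_n^*-o(1)$.

For the converse, fix $\varepsilon>0$, choose $\beta$ as in \eqref{soft}, and take
$t=\varepsilon$. For $\max_b|s_b|=1$, put $\Mc(\G)=\int x\,d\mu_{s\circ\G}$. Then
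$\|\Mc_t\|_*\le1$. Let $\Gamma$ be the product of the orthogonal groups of all the
intervals, in all the modes. The blocks are nontrivial, absolutely irreducible and
pairwise inequivalent representations of $\Gamma$, and $\Mc$ is equivariant. By Schur's
lemma, $\Mc^{(0)}=0$ and
\[
e^{-t}\Mc^{(1)}=\sqrt n\,N^{-1}\,r\circ\G\quad\text{for some }r\in\R^{\mathfrak B}.
\]

Lemma \ref{cum}, with $q=(j+1)D$, gives
$\|\E\nabla^j\Mc\|_F^2\le n^{-D/2}(Cj^Cn^{1-D/2})^j$. We sum over $2\le j\le\log^2n$,
and we bound the contribution of the higher degrees by $e^{-2t\log^2n}$. This gives
\[
\E\big\|\Mc_t-\sqrt n\,N^{-1}\,r\circ\G\big\|_F^2=o(n^{1-D}),
\]
uniformly in $s$. By \eqref{fibers}, $\chi_n(r)\le1+o(1)$. By \eqref{soft},
\[
\ip sr_w=n^{-1/2}e^{-t}\,\E\ip{s\circ\G}\Mc
\ge e^{-\varepsilon}\big((1-\varepsilon)\nu_n(s)-\varepsilon\big).
\]
Since $\varepsilon$ is arbitrary, the dual norm of $\chi_n$ is at least
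$(1-o(1))\nu_n$. Equivalently, $\chi_n\le(1+o(1))\nu_n^*$.
\end{proof}

\subsection{The spectral norm of a Gaussian tensor with a prescribed maximizer}
\label{well}
For $x\in\Sigma$, split mode $d$ as $\R x_d\oplus x_d^\perp$. Let $\Theta_x$ be the
projection onto the sum of the blocks in which at least two modes lie in $x_d^\perp$.
Write $\Ec=e_1\otimes\cdots\otimes e_1$ and $\Theta=\Theta_\Ec$. Define the seminorm
\[
\Lambda(\Y)=\sup\Big\{\frac{|\ip{\Theta\Y}x|}{1-|\ip\Ec x|}\ :\
x\in\Sigma,\ |\ip\Ec x|<1\Big\}.
\]
Up to signs, $x_d=(1-s_d^2)^{1/2}e_1+s_dv_d$, where $0\le s_d\le1$ and $v_d\perp e_1$
is a unit vector. The numerator is at most $2^D\|\Y\|\max_ds_d^2$, and the denominator
is at least $\max_ds_d^2/2$. Hence
\begin{equation}\label{lip}
\Lambda(\Y)\le2^{D+1}\|\Y\|\le2^{D+1}\|\Y\|_F .
\end{equation}

\begin{lemm}\label{lemwell}
If $\G$ is Gaussian of side $n$, then $\E\Lambda(\G)\le(\gamma+o(1))\sqrt n$.
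\end{lemm}

\begin{proof}
Put $f_x=\|\gamma\sqrt n\,x+\Theta_x\G\|$. Its law does not depend on $x$. We first
prove that
\begin{equation}\label{planted}
\E f_\Ec\le(\gamma+o(1))\sqrt n .
\end{equation}
Fix $\varepsilon>0$, choose $\beta$ as in \eqref{soft}, and take $t=\varepsilon^2$. In
this proof, $C$ depends only on $D$.

On the range of $\Theta$, equipped with its standard Gaussian measure, consider the
convex function $\Phi(\Y)=F(\gamma\sqrt n\,\Ec+\Y)$. For $\Gamma=O(n-1)^D$, the map
$x\mapsto\Theta x$ is equivariant and has $2$-simple values. Lemma \ref{cum} gives, for
each fixed $j\ge1$,
\[
\|\E\nabla^j\Phi\|_F^2=O(\beta^{2j-2}n^{-j})=O(1/n).
\]
Moreover
\[
\sigma^2:=\E\|\nabla\Phi_t\|_F^2
=\sum_{j\ge1}e^{-2tj}\frac{\|\E\nabla^j\Phi\|_F^2}{(j-1)!},
\]
and the same sum without the exponentials equals $\E\|\nabla\Phi\|_F^2\le1$. Therefore
$\sigma\to0$.

Since $\Phi_t$ is convex, it satisfies the lower tail inequality of Bobkov and G\"otze
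\cite{BG},
\begin{equation}\label{tail}
\Pb(\Phi_t\le\E\Phi_t-z)\le e^{-z^2/(2\sigma^2)},\qquad z>0.
\end{equation}
We recall the reason. Suppose that the event has probability $p>0$. By Talagrand's
inequality \cite{Ta}, a standard Gaussian $\Y$ can be coupled with a copy $\Y'$
conditioned on the event so that $\E\|\Y-\Y'\|_F^2\le2\log(1/p)$. Convexity then gives
$z\le\E\ip{\nabla\Phi_t(\Y)}{\Y-\Y'}\le\sigma\sqrt{2\log(1/p)}$.

We have $\|\Theta\G\|\le2^D\|\G\|$. So the definition of $\Phi_t$ gives
$\Phi_t(\Theta\G)\le f_\Ec+C\varepsilon\sqrt n$ on the event
$\|\G\|\le2\gamma\sqrt n$. By \eqref{soft},
$\E\Phi_t=\E\Phi\ge(1-\varepsilon)\E f_\Ec-\varepsilon\sqrt n$. Take an
$\varepsilon$-net of $\Sigma$ with at most $(3/\varepsilon)^{Dn}$ points. Rotate each
point to $\Ec$ and apply \eqref{tail} with $z=\varepsilon\sqrt n$. Because
$\sigma\to0$, a union bound shows that w.h.p.
\begin{equation}\label{unif}
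f_x\ge\E f_\Ec-C\varepsilon\sqrt n
\end{equation}
at every point of the net. Now $\Theta_x$ is a sum of tensor products of projections,
so
\[
|f_x-f_{x'}|\le C(\sqrt n+\|\G\|)\max_d\|x_d-x'_d\|_2 .
\]
Hence \eqref{unif} holds w.h.p.\ for all $x\in\Sigma$ at once, with a larger $C$.

Apply it at a maximizer $x$ of $\ip\G x$. The first order conditions there say that
$\G=\|\G\|\,x+\Theta_x\G$. Thus $f_x=(\gamma+o(1))\sqrt n$ w.h.p.\ by \eqref{gamma},
and \eqref{planted} follows.

By concentration, and by the symmetry $\G\mapsto-\G$, \eqref{planted} implies that
w.h.p.
\[
|\ip{\Theta\G}x|\le\gamma\sqrt n\,(1-|\ip\Ec x|)+o(\sqrt n)
\quad\text{for all }x\in\Sigma.
\]
Fix a small $\eta>0$. For $\|s\|_2\ge\eta$, the ratio that defines $\Lambda(\G)$ is
therefore at most $(\gamma+o(1))\sqrt n$. For $\|s\|_2\le\eta$, the ratio equals
\[
\frac2{\|s\|_2^2}\Big|\sum_{d<d'}s_ds_{d'}\ip\G{\Ec_{dd'}}\Big|+O(\eta\|\G\|),
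\]
where $\Ec_{dd'}$ is $\Ec$ with its factors $d$ and $d'$ replaced by $v_d$ and
$v_{d'}$. The main term does not change when $s$ is rescaled to have norm $\eta$. Hence
$\Lambda(\G)\le(\gamma+C\eta+o(1))\sqrt n$ w.h.p. By \eqref{lip} and concentration, the
same bound holds in expectation. Finally let $\eta\to0$.
\end{proof}

\end{document}
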